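# Common Luck Selects a Unique Biased-Belief Equilibrium in Regular Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased-belief equilibrium explains distorted beliefs as commitment devices, but a single game typically has a continuum of such equilibria. We ask which distortions survive when the same one must serve in good times and in bad. We study two-player interval games with strategic complements, substitutes, or opposites, in which a common shock of unbounded range is added to each player's contribution. Payoffs may be nonlinear and asymmetric, subject to three regularity conditions: normality, dominance of extreme actions in extreme states, and a second-order condition for efficiency. Among all continuous distortion functions, monotone or not, exactly one pair is an equilibrium in every state, up to changes that do not affect behavior. In symmetric games this bias is monotone and exhibits wishful thinking, and an explicit differential equation gives its size. In asymmetric games it can be non-monotone and pessimistic, even under strategic complements.

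## 1 Introduction

A player who misjudges his opponent can profit from the mistake, because the opponent adapts to it. Heller and Winter (2020, henceforth HW) turn this observation into an equilibrium theory. Each player has a function that converts the opponent's real behavior into perceived behavior, and he best-replies to what he perceives. In a *biased-belief equilibrium* (BBE), no player would earn more with another function.

The theory aims to explain which distortions persist, yet it leaves most of the answer open. If all continuous distortions are allowed, HW obtain a folk theorem for a large class of interval games. If distortions must be monotone, and certain continuation equilibria are discarded, they obtain the sign of the bias at the equilibrium action. The size of the bias, the rest of the function, and the outcome remain undetermined. In this paper we give conditions under which all three are determined, with neither refinement.

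**Biases as Traits.** In a single game only one value of the distortion function is ever used. The other values are free threats, and they can enforce a wide range of outcomes. A real bias is carried from one situation to the next, so what is a threat in one state is actual behavior in another.

We capture this by adding luck to the game. A player's *contribution* is his investment plus a common shock. Each player has one function that distorts the opponent's contribution, and he uses it whatever the shock.

**Solution Concept.** A pair of distortion functions is a *robust BBE* if in every state it satisfies the most permissive of HW's definitions, that of a weak BBE. The functions need only be continuous. As in HW's main model, a deviation to another function is observed by the opponent.

**Main Results.** We consider the three classes of monotone games studied by HW, with strictly concave payoffs and three regularity conditions:

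- investment satisfies a normality (single-crossing) condition;
- extreme luck makes an extreme action dominant;
- profiles that satisfy the first-order condition for efficiency also satisfy the second-order condition.

Theorem 1 shows that every such game has exactly one robust BBE. Under this pair of biases play is unique in every state, and a deviator fails to gain in every continuation equilibrium.

In symmetric games the unique bias is monotone, so HW's monotonicity requirement becomes a conclusion. The bias exhibits strict wishful thinking whenever actions are interior, and it solves a first-order differential equation with a known terminal value (Proposition 1). In a class of partnership games we solve this equation in closed form.

In asymmetric games monotonicity can fail. Proposition 2 presents a regular game with strategic complements in which one player's belief is non-monotone and the other player is strictly pessimistic in an interval of states.

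**Additional Results.** The requirement of stability in every state can be replaced by stability on average. Fix one distribution of the shock with a density, full support, and integrable payoffs. The robust BBE is then the only pair of biases against which no mutant gains under any selection of equilibria (Proposition 3).

In symmetric games that satisfy an additional slope bound, an adaptive process reaches the robust BBE from unbiased beliefs in finite time (Proposition 4).

Finally, we allow any number of players and idiosyncratic shocks, so that optimality state by state is generally impossible. With a diffuse common shock, there is at most one equilibrium within a class of Lipschitz biases that induce unique play. There is exactly one when the idiosyncratic shocks are smooth and widely dispersed and complementarities are moderate (Proposition 5).

**Structure.** Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 contain the main and the additional results. Section 6 concludes. The formal proofs are in the Appendix.

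## 2 Related Literature and Contributions

Models of observable commitment tend to yield folk theorems when the set of commitments is rich (Fershtman, Judd, and Kalai, 1991; HW). Point predictions are usually obtained by restricting biases to a one-parameter family (Heifetz, Shannon, and Spiegel, 2007; Berman and Heller, 2021). Another route, in a single population, relies on mutants who cooperate with each other, and it leads to efficiency (Dekel, Ely, and Yilankaya, 2007). We obtain a point prediction with no parametric restriction, and the interior outcomes that it selects are inefficient. The idea that one trait must serve in several games appears in Güth and Napel (2006), Heller and Winter (2016), and He and Libgober (2025).

The use of a shock to discipline a whole function is due to Klemperer and Meyer (1989). They study supply functions in a symmetric oligopoly, prove existence, and give sufficient conditions for uniqueness. Holmberg (2008) obtains uniqueness from a price cap and binding capacity constraints. Anderson and Hu (2008) and Genc and Reynolds (2011) study asymmetric equilibria.

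When our underlying game is a quantity competition, the schedules of Section 4 are supply functions, and our equilibrium condition is the first-order condition of that literature. Theorem 1 covers general payoffs, including strategic complements and opposites. Its uniqueness claim also ranges over all continuous reactions, which need not be representable as schedules and may induce multiple or discontinuous outcomes. Proposition 5 gives uniqueness among nonlinear strategies under multidimensional shocks, a setting in which attention is usually restricted to linear equilibria (e.g., Vives, 2011).

Our equilibrium condition is also a nonlinear form of consistent conjectures (Bresnahan, 1981), which are indeterminate in general (Laitner, 1980). Turnbull (1983) relates consistent conjectures to uncertainty in a linear duopoly. Possajennikov (2015) shows that only consistent conjectures can be evolutionarily stable in an infinite population playing a symmetric aggregative game.

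The proofs borrow several ideas. Extreme states anchor behavior elsewhere, as in global games (Carlsson and van Damme, 1993). Actions are written as functions of an aggregate, as in Novshek (1985). Lemma 4 is a single-crossing argument in the manner of Milgrom and Shannon (1994), and Proposition 5 uses a monotonicity argument in the manner of Rosen (1965).

## 3 Model

### 3.1 Underlying Game

There are two players. We write $i$ for one of them and $j$ for the other. Player $i$ chooses an *investment* $s_i\in S_i=[\underline s_i,\bar s_i]$. In *state* $\theta\in\mathbb R$ his *contribution* is $x_i=s_i+\theta$, and his payoff is $\pi_i(s_i,x_j)$. We denote the game in state $\theta$ by $G^\theta$, and the whole family by $G$.

Each $\pi_i:S_i\times\mathbb R\to\mathbb R$ is twice continuously differentiable. We assume that the game is *monotone*, with strictly concave payoffs:
$$\partial_x\pi_i>0,\qquad \partial_{ss}\pi_i<0,\qquad \partial_{sx}\pi_i\neq0\quad\text{everywhere.}$$
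The game has strategic *complements* if both cross derivatives are positive, *substitutes* if both are negative, and *opposites* otherwise.

Let $m_i=-\partial_s\pi_i/\partial_x\pi_i$. This is the rate at which the opponent must match an extra unit of investment in order to leave player $i$ indifferent. It is positive when he overinvests relative to his best reply, and negative when he underinvests.

We often work with the *total* $u=s_1+s_2+\theta=s_i+x_j$. Define
$$Q_i(s,u)=\pi_i(s,u-s),\qquad M_i(s,u)=m_i(s,u-s),\qquad F_i=\chi(M_i),$$
where $\chi(m)=m/(1+m)$ for $m>-1$ and $\chi(m)=-\infty$ otherwise. Thus $F_i<1$ is the share of an increase in the total that the opponent must supply in order to leave player $i$ indifferent. Note that
$$\partial_sQ_i=-(1+M_i)\,\partial_uQ_i.\tag{1}$$

**Definition 1.** A monotone game is *regular* if it satisfies the following conditions.

- **(A1) Normality.** $\partial_sM_i>0$ for each player $i$.
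- **(A2) Extreme states.** There are $c,\bar x>0$ such that $|m_i(s,x)|\ge c$ for each $i$, each $s\in S_i$, and each $|x|\ge\bar x$. The signs of $m_i$ for $x\geq\bar x$ and for $x\le-\bar x$ are opposite.
- **(A3) Second-order condition.** At every $(s_1,s_2,u)$ with $F_1(s_1,u)+F_2(s_2,u)=1$,
$$(\partial_uF_1+F_2\,\partial_sF_1)+(\partial_uF_2+F_1\,\partial_sF_2)>0.$$

By (A1), a player who supplies more of a given total is less willing to add to it. By (A2), very good and very bad luck push the best reply to opposite ends of $S_i$.

The equality in (A3) is the first-order condition for Pareto efficiency, and the inequality is the corresponding second-order condition. It holds, in particular, if indifference curves are strictly convex, in the sense that $\partial_sm_i+m_i\partial_xm_i>0$.

**Example 1 (Regular games).** Let $\Phi$ be the standard normal distribution function. The ratio $h=\Phi/\Phi'$ increases from $0$ to $\infty$.

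1. *Price competition.* Prices lie in $S_i\subset(0,\infty)$, demand is $\Phi(x_j-s_i)$, and $\pi_i$ is log profit. The game has strategic complements, and $M_i=1-h(u-2s)/s$. This gives (A1) and (A2). Condition (A3) is vacuous because $F_i<1/2$.
2. *Quantity competition.* Firm $i$ produces $-s_i$, where $S_i\subset(-\infty,0)$. The price is $\Phi(u)$, and $\pi_i$ is log profit. The game has strategic substitutes, and $F_i=1+s/h(u)$, which gives all three conditions.
3. *Partnerships.* Let $\pi_i=\phi_i(s+x)-\lambda e^{s/\lambda}$, where $\lambda>0$, $\phi_i'>0$, $\phi_i''\ne0$, and $\partial_{ss}\pi_i<0$. Suppose that the range of $\phi_i'$ contains $\{e^{s/\lambda}:s\in S_i\}$ and that $\phi_i''/\phi_i'<1/(2\lambda)$. Then $F_i=1-\xi_i$ with $\xi_i=\phi_i'(u)e^{-s/\lambda}$, which gives (A1) and (A2). When $\xi_1+\xi_2=1$, the sum in (A3) equals $\sum_i\xi_i(\xi_i/\lambda-\phi_i''/\phi_i')>0$. The signs of $\phi_1''$ and $\phi_2''$ produce all three classes of games.

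### 3.2 Biased-Belief Function and Biased Game

Let $BR_i(x)$ be the best reply to contribution $x$. In a regular game there is a compact interval $Y_i$ that $BR_i$ maps diffeomorphically onto $S_i$, and $BR_i$ is constant on each side of $Y_i$.

A *biased belief* is a continuous function $\psi_i:\mathbb R\to Y_i$. When the opponent contributes $x$, player $i$ perceives $\psi_i(x)$. Restricting the values to $Y_i$ is a normalization, because a perception outside $Y_i$ induces the same action as the nearest endpoint.

The *reaction* of player $i$ is $R_i=BR_i\circ\psi_i$. Every continuous function from $\mathbb R$ to $S_i$ is the reaction of exactly one biased belief. An *equilibrium of the biased game* $G^\theta_\psi$ is a profile $s$ with $s_i=R_i(s_j+\theta)$ for both players. One exists by Brouwer's theorem.

### 3.3 Robust BBE

Following HW, we call $(\psi,s)$ a *weak BBE* of $G^\theta$ if two conditions hold. First, $s$ is an equilibrium of $G^\theta_\psi$. Second, for each player $i$ and each belief $\psi_i'$, some equilibrium of $G^\theta_{(\psi_i',\psi_j)}$ gives player $i$ no more than $s$ does.

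**Definition 2.** A profile of biased beliefs $\psi$ is a *robust BBE* if for each $\theta\in\mathbb R$ there is a profile $s(\theta)$ such that $(\psi,s(\theta))$ is a weak BBE of $G^\theta$.

Being a weak BBE amounts to each player acting as a Stackelberg leader against the other's reaction. Formally:

**Claim 1.** *Let $s$ be an equilibrium of $G^\theta_\psi$ in a regular game. Then $(\psi,s)$ is a weak BBE if and only if*
$$s_i\in\arg\max_{\sigma\in S_i}\ \pi_i\big(\sigma,\ \theta+R_j(\sigma+\theta)\big)\quad\text{for each }i.\tag{L}$$
*In that case no deviator gains in any equilibrium of the new biased game.*

*Proof.* A constant belief commits player $i$ to any desired $\sigma\in S_i$, and the new biased game then has a unique equilibrium. This gives necessity. Conversely, every equilibrium that follows a deviation of player $i$ has the form $(\sigma,R_j(\sigma+\theta))$. ∎

### 3.4 Discussion of the Model

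**A single state.** HW's folk theorem has a direct counterpart in each $G^\theta$. Take any profile $s$ that gives each player more than $\max_\sigma\pi_i(\sigma,\underline s_j+\theta)$. For large $K$, the reactions
$$R_j(x)=\max\{\underline s_j,\ s_j-K|x-s_i-\theta|\}$$
satisfy (L). Uniqueness will therefore come from the use of one function across states.

**What a player perceives.** A player forms a belief about the opponent's contribution, which is all that matters for his payoff. He does not separate investment from luck. Accordingly, and unlike in HW, a perception need not be feasible in the realized state.

**The role of additivity.** The selected bias will not depend on the distribution of luck. It does depend on payoffs in other states, and on the units in which luck is added to investment.

## 4 Main Results

### 4.1 Existence and Uniqueness

A *schedule* is a locally Lipschitz function $a_i:\mathbb R\to S_i$ that gives player $i$'s investment as a function of the total. Its slope is the share of a marginal increase in the total that he supplies. We say that $(a_1,a_2)$ *solves* (E) if, for each $i$ and almost every $u$,
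$$\begin{aligned}a_j'(u)&\ge F_i(a_i(u),u)&&\text{if }a_i(u)>\underline s_i,\\ a_j'(u)&\le F_i(a_i(u),u)&&\text{if }a_i(u)<\bar s_i.\end{aligned}\tag{E}$$
At interior investments, the share that the opponent supplies equals the share that player $i$ demands. No boundary condition is imposed.

Our main result shows that (E) has one solution and that this solution describes the only robust BBE. Formally:

**Theorem 1.** *Let $G$ be a regular two-player game with strategic complements, substitutes, or opposites.*

1. *$G$ has exactly one robust BBE $\psi^*$.*
2. *System (E) has exactly one solution $(a_1,a_2)$, and $\psi^*$ is determined by*
$$BR_i\big(\psi_i^*(u-a_i(u))\big)=a_i(u)\quad\text{for all }u.\tag{2}$$
3. *In each state the biased game $G^\theta_{\psi^*}$ has a unique equilibrium $s^*(\theta)$, and no player gains in any equilibrium that follows a change in his belief.*

*Sketch of Proof (formal proof in Appendices A.1–A.3).* We construct a solution of (E) by penalization. By (A3), the state $u-a_1(u)-a_2(u)$ increases with the total, so play is unique. By (A1), the first-order condition (E) implies (L).

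Now take any robust BBE. Let $g_i(\theta)$ be the gap between player $i$'s investment and the investment that $a_i$ prescribes at the same total. A positive gap is optimal for player $i$ only if the opponent rewards investment more steeply than $a_j$ does. Hence $g_j$ increases with the state while $g_i>0$, and it decreases while $g_i<0$. This follows from revealed preference and needs no differentiability.

Two gaps of the same sign therefore reinforce each other as luck improves. Two gaps of opposite signs reinforce each other as luck worsens. In either case the gaps persist into extreme states, where bounded investments cannot keep supplying the required rewards. The formal proof also rules out jumps, and the case of a single nonzero gap. ∎

We call a state *interior* if both investments $s_i^*(\theta)$ are interior. In such a state player $i$ exhibits strict *wishful thinking* if $\psi_i^*(x_j)>x_j$, and strict *pessimism* if $\psi_i^*(x_j)<x_j$. The next result ties the level of each player's bias to the slope of the other's. Formally:

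**Corollary 1.** *In each interior state of a regular game:*

1. *$BR_j'(\psi_j^*(x_i))\cdot\psi_j^{*\prime}(x_i)=m_i(s_i^*,x_j)$;*
2. *the bias $\psi_i^*(x_j)-x_j$ has the sign of $\partial_{sx}\pi_1\cdot\partial_{sx}\pi_2\cdot\psi_j^{*\prime}(x_i)$;*
3. *some small increase in both investments strictly benefits both players.*

*Proof.* Near the realized total the schedules are continuously differentiable, with $a_j'=F_i$. By (2), $R_j'=a_j'/(1-a_j')=m_i$, which is part 1.

We have $\partial_s\pi_i(s_i^*,\psi_i^*(x_j))=0$, so the bias has the sign of $m_i\,\partial_{sx}\pi_i$. Since $BR_j'$ has the sign of $\partial_{sx}\pi_j$, part 2 follows.

Lemma 2 in the Appendix gives $F_1+F_2<1$. Choose $t_1+t_2=1$ with $0<t_i<1-F_i=1/(1+M_i)$. By (1), moving the investments in the direction $(t_1,t_2)$ raises both payoffs. ∎

### 4.2 Wishful Thinking in Symmetric Games

In a symmetric game, uniqueness forces the two players to share one bias. This bias can be computed from a single equation. Formally:

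**Proposition 1.** *Let $G$ be a symmetric regular game with strategic complements or substitutes, and write $Y_i=[\underline y,\bar y]$. Both players have the same belief $\psi^*$, and it is nondecreasing. There is $x_0<\bar y$ such that $\psi^*=\underline y$ on $(-\infty,x_0]$ and $\psi^*=\bar y$ on $[\bar y,\infty)$. On $(x_0,\bar y)$ the belief is strictly increasing, satisfies $\psi^*(x)>x$, and solves*
$$\psi'(x)=\frac{m\big(BR(\psi(x)),\,x\big)}{BR'(\psi(x))},\qquad\psi(\bar y)=\bar y.\tag{3}$$

The proof is in Appendix A.4. In interior states the players are never blind to the opponent's behavior, and they never play a Nash equilibrium of the underlying game. They strictly overinvest under complements and strictly underinvest under substitutes. The bias fades as the contribution approaches $\bar y$, beyond which further good news no longer moves the opponent.

**Example 2 (The size of wishful thinking in a partnership).** Consider the symmetric case of Example 1.3. Let $\bar u=\bar y+BR(\bar y)$, and let $z(u)=e^{a(u)/\lambda}$ be the marginal cost of investment.

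At interior investments, (E) becomes the linear equation $\lambda z'=z-\phi'$. Proposition 1 gives the terminal value $z(\bar u)=\phi'(\bar u)$. The perceived total $\hat u=s_i+\psi^*(x_j)$ satisfies $\phi'(\hat u)=z(u)$. Hence
$$\phi'(\hat u)=\mathbb E\big[\phi'(\min\{u+\omega,\ \bar u\})\big],$$
where $\omega$ is exponentially distributed with mean $\lambda$.

Each partner thus acts as if he expected a random windfall, capped at $\bar u$. If $\phi'$ is affine on $[u,\bar u]$, his bias is exactly
$$\psi^*(x_j)-x_j=\lambda\big(1-e^{-(\bar u-u)/\lambda}\big).$$
The same formula holds under complements and under substitutes. Far from $\bar u$, the size of the bias is governed by the curvature of costs.

### 4.3 Pessimism under Strategic Complements

Wherever both beliefs are increasing, Corollary 1 reproduces the signs found by HW: wishful thinking under complements and substitutes, and pessimism under opposites. Without symmetry the beliefs need not be increasing. Formally:

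**Proposition 2.** *There is a regular game with strategic complements in which $\psi_2^*$ is not monotone and player 1 is strictly pessimistic in an interval of interior states. In particular, no pair of monotone beliefs is a robust BBE of this game.*

The game, given in Appendix A.5, is a partnership in which player 1 becomes willing to invest at lower totals than player 2 does. While player 1 is responsive, it pays player 2 to invest in order to draw him in. As player 1 nears his maximal investment, this motive disappears and player 2 withdraws. During the withdrawal, investment by player 1 crowds out investment by player 2, so player 1 is best served by a pessimistic belief.

## 5 Additional Results

### 5.1 Stability under a Single Prior

Evolution responds to average payoffs, so it is natural to ask for stability only in expectation. Let $\mu$ be a distribution of the state.

We call $\psi$ a *$\mu$-BBE* if there is a measurable selection $s(\theta)$ of equilibria of $G^\theta_\psi$ with the following property. No player $i$ obtains a higher expected payoff under any belief $\psi_i'$ and any measurable selection of equilibria of $G^\theta_{(\psi'_i,\psi_j)}$. This is the ex ante version of HW's non-monotone strong BBE. The mutant, too, must use one function in all states.

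**Proposition 3.** *Let $G$ be regular. Suppose that $\mu$ has a density and full support, and that $\max_{s_i,s_j}|\pi_i(s_i,s_j+\theta)|$ is $\mu$-integrable for each $i$. Then $\psi^*$ is the unique $\mu$-BBE.*

The proof is in Appendix A.6. The prior may put almost all of its mass near $\theta=0$. Thus a perturbation that is arbitrarily small in probability selects the single outcome $s^*(0)$ of $G^0$.

The proof lets the mutant benefit from a favorable selection among equilibria, as the strong notion permits. Proposition 5 gives a counterpart in which play is unique both before and after a mutation.

### 5.2 Emergence of the Bias

Consider a symmetric game in which both players have the reaction $R$, with slope less than one in absolute value. Take the state in which each player contributes $x$. A mutant who invests slightly more in that state gains $\partial_x\pi\cdot[R'(x)-m(R(x),x)]$ per unit. This suggests the adaptive process
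$$\partial_tR_t(x)=\partial_xR_t(x)-m(R_t(x),x),\tag{4}$$
halted at the endpoints of $S$.

We define the process along characteristics. We set $R_t(x)=z(t)$, where $z(0)=R_0(x+t)$ and
$$\dot z(\tau)=-m\big(z(\tau),\,x+t-\tau\big),$$
except that $\dot z=0$ when this motion would leave $S$.

**Proposition 4.** *Let $G$ be symmetric and regular, and suppose that $|\partial_xm|\le\rho\,\partial_sm$ everywhere for some $\rho\in(0,1)$. Let $R_0$ be any $\rho$-Lipschitz reaction, such as the unbiased one. Under (4), every $R_t$ is $\rho$-Lipschitz, and $R_t=BR\circ\psi^*$ for all $t\ge2\bar x+2(\bar s-\underline s)/c$.*

The proof is in Appendix A.7.

### 5.3 Idiosyncratic Luck and Many Players

Let there be $N\ge2$ players. Player $i$ faces the contribution $\theta+\varepsilon_i+\sum_{j\ne i}s_j$, and his belief distorts this number. His payoff satisfies the derivative conditions of Section 3.1, together with (A1) and (A2). The vector $\varepsilon$ is independent of $\theta$ and has a finite mean. States are weighted by a positive continuous density $f$, and we allow the diffuse prior $f\equiv1$.

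We call a profile of beliefs *damped* if it is given, as in (2), by Lipschitz schedules such that for some $\delta>0$,
$$\sum_{j\in J}a_j'(u+\varepsilon_j)\le1-\delta\quad\text{for every set of players }J\text{ and almost every }(u,\varepsilon).$$
Play is then almost surely unique, being determined by $u-\sum_ja_j(u+\varepsilon_j)=\theta$.

A *damped BBE* is a damped profile in which no player gains in expectation from any change of his schedule on a bounded interval that keeps the profile damped. The gain from such a change is finite even under the diffuse prior.

Let $\beta_i$ be the schedule of an unbiased player, defined by $\beta_i(x+BR_i(x))=BR_i(x)$.

**Proposition 5.**

1. *If $\varepsilon\equiv0$, there is at most one damped BBE for each $f$. In a regular two-player game it exists and equals $\psi^*$.*
2. *If $f\equiv1$, there is at most one damped BBE for each distribution of $\varepsilon$.*
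3. *Let $f\equiv1$ and $\varepsilon_i=\sigma Z_i$, where the $Z_i$ are i.i.d. with a compactly supported $C^2$ density. Suppose that $\sum_i\operatorname{ess\,sup}\beta_i'<1$, as always holds under strategic substitutes. Then there is exactly one damped BBE for all sufficiently large $\sigma$.*

The proof is in Appendix A.8. We do not claim existence for small nonzero idiosyncratic shocks.

## 6 Conclusion

In regular monotone games with an additive common shock, the indeterminacy of biased-belief equilibrium disappears once a bias must serve in every state. The theory then predicts the entire distortion function.

This yields predictions about magnitudes, which can be tested by eliciting beliefs while varying a common windfall. In symmetric games wishful thinking should follow equation (3), and it should fade as good luck drives actions to their limit. In unequal partnerships the more eager partner may be pessimistic.

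We leave three questions open: whether Theorem 1 survives when mutants are only sometimes recognized, whether an adaptive process converges in asymmetric games, and which non-additive shocks also give uniqueness.

## A Proofs

We begin with two observations.

First, on $Y_i$ we have $1+BR_i'=\partial_sM_i/\partial_sm_i>0$, so $\beta_i$ is well defined and Lipschitz. Its slope is bounded above by a constant less than one. Where $\beta_i$ is interior, its slope has the sign of $\partial_{sx}\pi_i$. The value $\beta_i(u)$ is the zero of $M_i(\cdot,u)$, if there is one. Otherwise it is $\underline s_i$ when $M_i>0$ and $\bar s_i$ when $M_i<0$. By (A1),
$$s<\beta_i(u)\Rightarrow M_i(s,u)<0,\qquad s>\beta_i(u)\Rightarrow M_i(s,u)>0.\tag{5}$$

Second, any solution of (E) satisfies, for each $i$ and almost every $u$,
$$\text{either }\big[a_i\text{ is interior and }a_j'=F_i\big]\quad\text{or}\quad\big[a_i'=0,\ a_j=\beta_j,\ a_j'=\beta_j'\big].\tag{6}$$
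Indeed, $a_i'=0$ almost everywhere on the set where $a_i$ is an endpoint. There (E) and (5) give $a_j=\beta_j$. Lipschitz functions have equal derivatives almost everywhere on a set where they agree.

### A.1 Existence of a Solution

**Lemma 1.** *System (E) has a solution.*

*Proof.* Let $\chi_n$ equal $\chi$ on $[-1+1/n,\infty)$, and extend it to the left by its tangent line. Put $F_i^n=\chi_n(M_i)$. This function is $C^1$, is less than one, has the sign of $M_i$, and satisfies $\partial_sF_i^n>0$. Let $(\mathrm E_n)$ be system (E) on $[-n,n]$ with $F_i^n$ in place of $F_i$. Observation (6) applies to it as well.

*Step 1: $(\mathrm E_n)$ has a Lipschitz solution.* Let $p_i$ be the projection onto $S_i$. For $k\ge1$ and $s\in\mathbb R$ put
$$P_i(s,u)=F_i^n(p_i(s),u)+k\,(s-p_i(s)).$$
On $\mathbb R\times[-n,n]$ this function is Lipschitz. It increases in $s$ at a rate of at least $\kappa>0$, and it is $C$-Lipschitz in $u$, where $\kappa$ and $C$ do not depend on $k$. Consider the problem
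$$a_2'=P_1(a_1,u),\qquad a_1'=P_2(a_2,u),\qquad P_1(a_1(\pm n),\pm n)=0.$$

The boundary conditions fix $a_1(-n)$ and $a_1(n)$. Start from the required $a_1(-n)$, and raise $a_2(-n)$ by $\Delta>0$. Both differences between the two trajectories are then nondecreasing, so $a_1(n)$ rises by at least $2n\kappa\Delta$. Thus $a_1(n)$ is a continuous function of $a_2(-n)$ with range $\mathbb R$, and the problem has a solution.

Let $u_0$ maximize $a_i$. We claim that $P_i(a_i(u_0),u_0)\le C/\kappa$. If $i=1$ and $u_0=\pm n$, the left side is zero. In every other case $a_i'(u_0)=0$. If $a_j'(u_0)=P_i(a_i(u_0),u_0)$ exceeded $C/\kappa$, then $a_i'=P_j(a_j,u)$ would be strictly increasing near $u_0$. This would make $u_0$ a strict local minimizer of $a_i$, a contradiction. Symmetrically, $P_i\ge-C/\kappa$ at a minimizer of $a_i$.

Hence $k|a_i-p_i(a_i)|$ is bounded uniformly in $k$, and so are the derivatives. As $k\to\infty$, a subsequence converges uniformly to a Lipschitz pair with values in $S_1\times S_2$. On a compact interval where the limit satisfies $a_i>\underline s_i$, the penalty term is eventually nonnegative. Integrating and passing to the limit gives $a_j'\ge F_i^n$ there. The other inequality is symmetric.

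*Step 2: a bound away from the singularity.* Fix $T$. We show that there is $\eta>0$ such that, for all large $n$, every solution of $(\mathrm E_n)$ satisfies
$$M_i(a_i(u),u)>-1+\eta\quad\text{whenever }|u|\le T\text{ and }a_i(u)<\bar s_i.\tag{7}$$
Let $L$ be a Lipschitz constant of $\beta_j$. Let $C>0$ be a Lipschitz constant of $M_i$ in $u$ on $S_i\times[-T-1,T+1]$. Choose $\delta\in(0,1)$ with $\chi(-1+2C\delta)<-L$. Then choose $\eta\in(0,C\delta)$ with
$$-\int_0^\delta\chi(-1+\eta+Ct)\,dt>\bar s_j-\underline s_j.\tag{8}$$
This is possible because the left side diverges as $\eta\to0$. Let $n>\max\{T+1,1/\eta\}$, and suppose that (7) fails at $u_0$.

Assume first that $a_j(u_0)\le\beta_j(u_0)$. We claim that $a_i\le a_i(u_0)$ and $a_j\le\beta_j$ throughout $[u_0,u_0+\delta]$. Suppose that both inequalities hold on $[u_0,u_1]$, where $u_1<u_0+\delta$. Just to the right of $u_1$ we have $a_i<\bar s_i$ and $M_i<-1+2C\delta$. There $a_j'<-L$, so $a_j<\beta_j$. By (5) and $(\mathrm E_n)$, this gives $a_i'<0$. Both inequalities thus extend beyond $u_1$, which proves the claim.

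By the claim and (A1), $M_i(a_i(u_0+t),u_0+t)\le-1+\eta+Ct$ for $t\in[0,\delta]$. Hence $a_j'(u_0+t)\le\chi(-1+\eta+Ct)$. By (8), $a_j$ falls by more than the length of $S_j$, which is impossible.

If $a_j(u_0)\ge\beta_j(u_0)$, we argue leftward. Now $a_j'<-L$ gives $a_j>\beta_j$ to the left, and hence $a_i'>0$. So $a_i\le a_i(u_0)$ on $[u_0-\delta,u_0]$, and (8) yields the same contradiction.

*Step 3: the limit.* By (6) and (7), the solutions of $(\mathrm E_n)$ are uniformly Lipschitz on each compact interval for large $n$. Take a locally uniform limit along a subsequence. Consider a compact interval on which the limit satisfies either $a_i<\bar s_i$, or both $a_i>\underline s_i$ and $M_i>-1$. Along the sequence, $M_i$ is eventually bounded away from $-1$ on this interval, by (7) in the first case. The relevant inequality therefore passes to the limit in integrated form. Where $M_i\le-1$, the first inequality of (E) is vacuous. ∎

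### A.2 Every Solution Gives a Robust BBE

**Lemma 2.** *Let $(a_1,a_2)$ solve (E).*

1. *For all large $|u|$, each $a_i(u)$ equals the endpoint $\beta_i(u)$.*
2. *For some $\delta>0$, each of $a_1'$, $a_2'$, and $a_1'+a_2'$ is at most $1-\delta$ almost everywhere.*

*Proof. Part 1.* By (A2), on each of the two tails of large $|u|$, the function $\beta_i$ is a constant endpoint and $|F_i|\ge c':=c/(1+c)$. Put $e_i=a_i-\beta_i$. Then (E) gives $e_ie_j'\ge c'|e_i|$, so
$$(e_1e_2)'\ge c'(|e_1|+|e_2|)\ge2c'\sqrt{|e_1e_2|}.\tag{9}$$
Thus $w=\operatorname{sgn}(e_1e_2)\sqrt{|e_1e_2|}$ is nondecreasing, with slope at least $c'$ wherever it is nonzero. Since $w$ is bounded, it vanishes far enough out in each tail. There (9) gives $e_1=e_2=0$.

*Part 2.* Let part 1 hold for $|u|\ge U$. By compactness of $S_1\times S_2\times[-U,U]$, we can choose $\delta>0$ so that on this set:

- $F_i<1-\delta$ and $\beta_i'\le1-\delta$ for both players;
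- the inequality in (A3) holds whenever $F_1+F_2=1-\delta$.

By (6), it remains to show that $F_1+F_2<1-\delta$ wherever both schedules are interior.

Let $(u',u'')$ be a maximal interval on which both are interior. It is bounded, and on it the schedules are $C^1$ with $a_j'=F_i$. The derivative of $F_1+F_2$ along the solution is the sum in (A3). Hence, if $F_1+F_2\ge1-\delta$ at some point, this remains true up to $u''$.

In that case both $F_i$ are positive up to and including $u''$, and both schedules are increasing. At $u''$ one of them, say $a_1$, equals its upper endpoint, while $a_2>\underline s_2$. Just after $u''$, (E) gives $a_1'\ge F_2>0$, which is impossible. ∎

Fix a solution, and put
$$X_i(u)=u-a_j(u),\qquad\Theta(u)=u-a_1(u)-a_2(u).$$
By Lemma 2 these are increasing bi-Lipschitz bijections of $\mathbb R$. So (2) defines continuous beliefs $\psi^*$, with reactions $R_j^*=a_j\circ X_i^{-1}$.

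A profile with total $u$ is an equilibrium in state $\theta$ exactly when $s_i=a_i(u)$ for both players, and then $\Theta(u)=\theta$. The unique equilibrium is therefore $s_i^*(\theta)=a_i(\Theta^{-1}(\theta))$.

The payoff from playing $s$ against $R_j^*$ in state $t$ is
$$\Pi_i(s,t)=Q_i\big(s,X_i^{-1}(s+t)\big).$$
It is strictly increasing in $t$.

**Lemma 3.** *$\Pi_i(\cdot,t)$ is strictly increasing below $s_i^*(t)$ and strictly decreasing above it.*

*Proof.* Index actions by the total that they induce:
$$\sigma(u)=X_i(u)-t=a_i(u)+\Theta(u)-t.$$
By (1), for almost every $u$ with $\sigma(u)\in S_i$,
$$\frac{d}{du}Q_i(\sigma(u),u)=\partial_uQ_i\cdot\Big[1-\big(1+M_i(\sigma(u),u)\big)\big(1-a_j'(u)\big)\Big].$$

If $\Theta(u)>t$, then $a_i(u)<\sigma(u)\le\bar s_i$. By (E), $(1+M_i(a_i,u))(1-a_j')\ge1$, so the bracket is negative by (A1).

If $\Theta(u)<t$, then $a_i(u)>\sigma(u)\ge\underline s_i$. By (E), $(1+M_i(a_i,u))(1-a_j')\le1$, so the bracket is positive. ∎

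Thus $s^*(\theta)$ satisfies (L). By Claim 1, $\psi^*$ is a robust BBE with the properties in part 3 of Theorem 1.

### A.3 Uniqueness

Keep the solution fixed. Let $\psi$ be any robust BBE, with reactions $R_i$ and outcomes $s(\theta)$ that satisfy (L). Write $x_i(\theta)=s_i(\theta)+\theta$ and
$$u(\theta)=s_1(\theta)+s_2(\theta)+\theta=x_i(\theta)+R_j(x_i(\theta)).$$
A player who contributes $x$ induces the total $x+R_j(x)$, whatever the state.

**Lemma 4.** *Each $x_i(\theta)$ is nondecreasing.*

*Proof.* We first show that any two points of $S_i\times\mathbb R$ with the same payoff $v$ are joined by an indifference curve. Take an investment between the two. Its payoff exceeds $v$ for large $x$, by concavity of $\pi_i(\cdot,x)$. Its payoff is below $v$ for very negative $x$, because $\pi_i(\cdot,x)$ is then monotone by (A2). So the level set is a $C^1$ graph over the interval between the two investments.

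Along this graph $du/ds=1+M_i$. Differentiating (1) with respect to $s$ gives
$$\frac{d}{ds}(-\partial_sQ_i)=-\partial_{ss}Q_i-(1+M_i)\,\partial_{su}Q_i=\partial_uQ_i\,\partial_sM_i>0.\tag{10}$$

Now suppose that $\theta<\theta'$ and $x=x_i(\theta)>x'=x_i(\theta')$. Both contributions are feasible in every state $t\in[\theta,\theta']$. Let
$$D(t)=Q_i(x-t,u(\theta))-Q_i(x'-t,u(\theta')).$$
By (L), $D(\theta)\ge0\ge D(\theta')$. By (10), $D'>0$ at every zero of $D$. These two statements are incompatible. ∎

By Lemma 4, $s(\cdot)$ has one-sided limits. By continuity, each one-sided limit at $\theta$ is an equilibrium in state $\theta$ that satisfies (L). We may therefore take $s(\cdot)$ to be right-continuous. We mark left limits by a superscript minus.

Define the bounded *gaps* $g_i(\theta)=s_i(\theta)-a_i(u(\theta))$. They satisfy
$$X_i(u(\theta))=x_i(\theta)+g_j(\theta),\qquad\Theta(u(\theta))=\theta+g_1(\theta)+g_2(\theta).\tag{11}$$
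In particular, player $i$ earns $\Pi_i(s_i(\theta),\theta+g_j(\theta))$ in state $\theta$.

**Lemma 5.**

1. *Suppose that $\tau-\theta$ lies weakly between $0$ and $g_i(\theta)$. Then $g_j(\tau)\ge g_j(\theta)$, and the inequality is strict if $x_i(\tau)\ne x_i(\theta)$.*
2. *If $g_i(\theta)\le0$ and $x_i^-(\theta)<x_i(\theta)$, then $g_j^-(\theta)>g_j(\theta)$.*

*Proof.* Put $\sigma=x_i(\theta)-\tau$ and $t=\tau+g_j(\theta)$. By (11),
$$\sigma-s_i^*(t)=X_i(u(\theta))-X_i(\Theta^{-1}(t)).$$
This difference has the sign of $\Theta(u(\theta))-t=g_i(\theta)-(\tau-\theta)$. Together with Lemma 4, this shows that $\sigma$ lies weakly between $s_i^*(t)$ and $s_i(\tau)$. In particular, $\sigma\in S_i$.

Playing $\sigma$ in state $\tau$ induces the total $u(\theta)$ and pays $\Pi_i(\sigma,t)$. By (L) and Lemma 3,
$$\Pi_i\big(s_i(\tau),\tau+g_j(\tau)\big)\ \ge\ \Pi_i(\sigma,t)\ \ge\ \Pi_i\big(s_i(\tau),t\big).$$
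The second inequality is strict if $\sigma\ne s_i(\tau)$. Since $\Pi_i$ is strictly increasing in its second argument, part 1 follows.

For part 2, repeat the argument with $\tau=\theta$, using the outcome $s^-(\theta)$ in place of $s(\tau)$. ∎

Applying part 1 in short steps gives the following property.

(M) *On an interval where $g_i\ge\epsilon>0$, the gap $g_j$ is nondecreasing. On an interval where $g_i\le-\epsilon<0$, it is nonincreasing.*

**Lemma 6.** *There is no half-line of states on which both gaps are monotone and never zero.*

*Proof.* Suppose that there is one. Far along it, each $a_i(u(\theta))$ is the constant endpoint given by Lemma 2. So each $s_i$ is monotone and bounded there, and it has an integrable derivative. Choose a distant state $\theta$ at which $s_1'$ and $s_2'$ exist and are close to zero.

If player 1 contributes $x_1(\theta+\epsilon)$ in state $\theta$, he earns
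$$\pi_1\big(s_1(\theta+\epsilon)+\epsilon,\ s_2(\theta+\epsilon)+\theta\big).$$
The first-order change in this payoff is $\epsilon\,\partial_x\pi_1\cdot[s_2'-m_1(1+s_1')]$. Since $|m_1|\ge c$, the bracket has the sign of $-m_1$.

If the endpoint is $\underline s_1$, then $m_1>0$ and $s_1(\theta)>\underline s_1$, so a small $\epsilon<0$ is feasible and profitable. If the endpoint is $\bar s_1$, a small $\epsilon>0$ is feasible and profitable. Both cases contradict (L). ∎

*Completion of the proof of Theorem 1.* We show in five steps that both gaps vanish.

*Step 1: the gaps are never both positive.* Suppose that both are at least $\epsilon>0$ at $\theta_0$. Apply Lemma 5 inductively, in steps of length at most $\epsilon$. Both gaps stay at least $\epsilon$ and are nondecreasing on $[\theta_0,\infty)$. This contradicts Lemma 6.

*Step 2: at any discontinuity of $s(\cdot)$, the players can be labeled so that*
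$$g_i^-<g_i\le0<g_j<g_j^-.\tag{12}$$
By Lemma 4, the total $u=x_1+x_2-\theta$ jumps upward. Each contribution determines the total, so both contributions jump. By (11), $g_1+g_2$ jumps upward.

By Step 1, $g_i\le0$ for some $i$. Lemma 5 gives $g_j<g_j^-$, and hence $g_i>g_i^-$. If $g_j\le0$, Lemma 5 would give $g_i<g_i^-$. So $g_j>0$.

*Step 3: the gaps are never both negative.* Suppose that they are both negative at $\theta_0$. Let $[\theta_0,\theta_1)$ be the maximal interval of this form on which this holds. It is nonempty by right-continuity. By (12) it contains no jump, so by (M) both gaps are nonincreasing on it.

If $\theta_1<\infty$, both left limits at $\theta_1$ are negative. By (12) there is no jump at $\theta_1$, so the interval extends further. Hence $\theta_1=\infty$, which contradicts Lemma 6.

*Step 4: the gaps never have strictly opposite signs.* At any state with $g_i<0<g_j$, (12) gives $g_i^-\le g_i$ and $g_j^-\ge g_j$. The same signs therefore hold just to the left.

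Suppose that the signs hold at $\theta_0$, and let $(\theta_1,\theta_0]$ be the maximal interval of this form on which they hold. On compact subintervals the gaps are bounded away from zero, because their values and one-sided limits are nonzero. By (M), $g_i$ is nondecreasing and $g_j$ is nonincreasing. Both gaps thus move away from zero as the state falls.

If $\theta_1>-\infty$, right-continuity gives the same signs at $\theta_1$, so the interval extends further. Hence $\theta_1=-\infty$, which contradicts Lemma 6.

*Step 5: both gaps are zero.* We now have $g_1g_2\equiv0$. This is incompatible with (12), so the gaps are continuous.

Let $J$ be a maximal open interval on which $g_i\ne0$. On $J$ we have $g_j=0$. The strict inequality in Lemma 5, applied in short steps, shows that $x_i$ is constant on $J$. Then $u=x_i+R_j(x_i)$ is constant as well, and $g_i=x_i-\theta-a_i(u)$ has slope $-1$.

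Since $g_i$ is bounded, $J$ is bounded. By continuity $g_i$ vanishes at both ends of $J$, which is impossible for a strictly decreasing function. Hence there is no such interval.

By (11), $\Theta(u(\theta))=\theta$, and so $s(\theta)=s^*(\theta)$. Thus $R_j$ and $R_j^*$ agree at every point $X_i(\Theta^{-1}(\theta))$, and these points exhaust $\mathbb R$. Hence $\psi=\psi^*$.

Finally, every solution of (E) gives a robust BBE, and a schedule is recovered from its reaction by $a_i(x+R_i(x))=R_i(x)$. The solution of (E) is therefore unique too. ∎

### A.4 Proof of Proposition 1

By uniqueness, $a_1=a_2=a$. Consider strategic complements, so that $\beta$ is nondecreasing.

If $a<\beta$ at some point, then (5) and (E) give $a'<0$ for as long as $a<\beta$. The inequality would then persist forever, contrary to Lemma 2. So $a\ge\beta$.

Where $a$ is interior, it follows that $a'=F(a,u)\ge0$. Equality would mean that $a=\beta$ and $a'=0<\beta'$, which gives $a<\beta$ immediately afterward. Hence $a$ rises strictly from $\underline s$ to $\bar s$ over a single interval $(u_0,u_1)$, on which $M>0$.

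To the right of $u_1$, (E) gives $0\ge F(\bar s,u)$. By continuity $M(\bar s,u_1)=0$, that is, $u_1-\bar s=\bar y$. Put $x_0=u_0-a(u_0)$. Corollary 1 now gives equation (3), together with $\psi^{*\prime}>0$ and $\psi^*(x)>x$ on $(x_0,\bar y)$.

Under strategic substitutes the inequalities are reversed. We obtain $a\le\beta$, and $a$ falls strictly from $\bar s$ to $\underline s$ over an interval $(u_0,u_1)$ on which $M<0$. Also $M(\underline s,u_1)=0$, that is, $u_1-\underline s=\bar y$. Since $BR'<0$, Corollary 1 gives the same conclusions. ∎

### A.5 Proof of Proposition 2

Take the partnership of Example 1.3 with $\lambda=1$, $S_i=[0,1/8]$, and $\phi_i'=e^{\ell_i}$, where
$$\ell_1(u)=\tfrac1{16}+\tfrac3{16}\tanh u,\qquad\ell_2(u)=\ell_1(u-5).$$
Each $\ell_i$ has range $(-1/8,1/4)$ and slope in $(0,3/16]$, and $0<\phi_i''<1$. The game is therefore regular and has strategic complements. Here $F_i=1-e^{\ell_i(u)-s}$, and $\beta_i$ is the projection of $\ell_i$ onto $S_i$.

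First, $a_2$ does not vanish identically near $u=0$. If it did, (6) would give $a_1=\ell_1$ there, with slope close to $3/16$. But (E) would require
$$a_1'\le F_2(0,u)<1-e^{-1/8}<1/8.$$

Second, $a_2(3)=0$. Since $\tanh1>3/4$, on $[1,4]$ we have $\ell_1-s>5/64$ and $\ell_2-s<-5/64$ for every feasible $s$. So $F_1<-1/16$ and $F_2>1/16$, and (9) holds on $[1,4]$ with $c'=1/16$. The function $w$ takes values in $[-1/8,0]$, so it vanishes on $[3,4]$. There (9) gives $a_2=\beta_2=0$.

By Lemma 2, $a_2$ also vanishes for very negative $u$. Hence $a_2$ is not monotone, and neither is $\psi_2^*$.

Moreover, $a_2'<0$ on a set of positive measure. On that set $a_2$ is interior. Since $\beta_2'\ge0$, (6) shows that $a_1$ is also interior at almost every point of the set. By Corollary 1, player 1 is strictly pessimistic near any such point. ∎

### A.6 Proof of Proposition 3

By Theorem 1, $\psi^*$ is a $\mu$-BBE. Conversely, let $\psi$ be a $\mu$-BBE with selection $s(\cdot)$. Fix player $i$, and let $V(\theta)$ be the maximum in (L). We construct mutants whose payoffs converge to $V(\theta)$ in almost every state.

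For $n\geq2$, let $R^n$ be a continuous reaction that equals $BR_i$ outside the intervals $[k/n,\,k/n+n^{-3}]$, $k\in\mathbb Z$. On each of these intervals, let it take both values $\underline s_i$ and $\bar s_i$. By the Borel–Cantelli lemma, almost every real number lies outside all the intervals for all large $n$.

Let $B$ be the countable set of values $b$ such that $R_j\equiv b$ on some nondegenerate interval. For almost every $\theta$, each $b\in B$ satisfies $R^n(b+\theta)=BR_i(b+\theta)$ for all large $n$. Fix such a state. Let $\hat s$ attain $V(\theta)$, and put $y(\sigma)=\theta+R_j(\sigma+\theta)$. There are two cases.

1. The function $y$ is constant on a neighborhood of $\hat s$ in $S_i$. Then $y(\hat s)=b+\theta$ for some $b\in B$, and $\hat s=BR_i(b+\theta)$ by concavity. So $\hat s=R^n(y(\hat s))$ for large $n$.
2. The function $y$ is nonconstant on every interval $J$ that is a neighborhood of $\hat s$ in $S_i$. For large $n$, the set $y(J)$ contains one of the intervals above. Then $R^n(y(\sigma))-\sigma$ takes a nonpositive and a nonnegative value on $J$, so it has a zero in $J$.

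In both cases, the mutant's highest equilibrium payoff $V^n(\theta)$ converges to $V(\theta)$. By the measurable maximum theorem, a measurable selection of equilibria attains $V^n$. By dominated convergence, player $i$'s expected payoff under $s(\cdot)$ is at least $\int V\,d\mu$.

His payoff never exceeds $V(\theta)$. So (L) holds for both players in $\mu$-almost every state, and hence on a dense set of states. By compactness and continuity, every state has an equilibrium that satisfies (L). Thus $\psi$ is a robust BBE, and $\psi=\psi^*$. ∎

### A.7 Proof of Proposition 4

The equation for $z$ is a scalar projected differential equation with a locally Lipschitz right side, so it has a unique forward solution.

Let $z$ and $\tilde z$ be the solutions that define $R_t(x)$ and $R_t(\tilde x)$. Whenever $z-\tilde z>\rho|x-\tilde x|$, we have $z>\underline s$ and $\tilde z<\bar s$. Hence
$$\dot z-\dot{\tilde z}\le-m(z,x+t-\tau)+m(\tilde z,\tilde x+t-\tau)\le0,$$
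where the last inequality uses $|\partial_xm|\le\rho\,\partial_sm$. So $z-\tilde z$ never exceeds $\rho|x-\tilde x|$. Exchanging the roles of the two points shows that $R_t$ is $\rho$-Lipschitz.

Let $R^*=BR\circ\psi^*$. By (E), almost everywhere we have $R^{*\prime}=m$ where $R^*$ is interior, $m\le0$ where $R^*=\bar s$, and $m\ge0$ where $R^*=\underline s$. So $\tau\mapsto R^*(x+t-\tau)$ solves the same equation as $z$.

If $t\ge2\bar x+2(\bar s-\underline s)/c$, then $[x,x+t]$ contains an interval of length $(\bar s-\underline s)/c$ that lies in one of the tails in (A2). After crossing this interval, every solution is at the same endpoint of $S$. From then on all solutions coincide. Hence $R_t(x)=R^*(x)$. ∎

### A.8 Proof of Proposition 5

*Step 1: first-order conditions.* Fix a damped BBE, a player $i$, and a realization $\varepsilon$. Let $v=u+\varepsilon_i$ be player $i$'s total, and put
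$$b_{i,\varepsilon}(v)=\sum_{j\ne i}a_j(v+\varepsilon_j-\varepsilon_i),\qquad b_i=\mathbb E\,b_{i,\varepsilon}.$$
The total $v$ occurs in the state $\Theta_\varepsilon(v)=v-\varepsilon_i-a_i(v)-b_{i,\varepsilon}(v)$.

Replace $a_i$ by $a_i+t\zeta$, where $\zeta$ is smooth and supported in $(-T,T)$. Let $H$ be a primitive of $f$. The set of states in which $|v|\le T$ does not change. Integrating by parts, the payoff accumulated on this set equals a constant minus
$$\int_{-T}^TH(\Theta_\varepsilon-t\zeta)\,\frac{d}{dv}Q_i(a_i+t\zeta,v)\,dv.$$
Differentiate at $t=0$ and integrate by parts again. Using (1), the marginal gain is
$$\int\zeta f(\Theta_\varepsilon)\big[\partial_sQ_i\,(a_i'+\Theta_\varepsilon')+\partial_uQ_i\big]dv=\int\zeta f(\Theta_\varepsilon)\,\partial_uQ_i\,\big[1-(1+M_i)(1-b_{i,\varepsilon}')\big]dv.$$

If $\varepsilon\equiv0$ or $f\equiv1$, taking expectations simply replaces $b_{i,\varepsilon}'$ by $b_i'$. For small $t>0$, the perturbation is admissible if $\zeta\ge0$ is supported in $\{a_i<\bar s_i\}$, or if $\zeta\le0$ is supported in $\{a_i>\underline s_i\}$. Since $b_i'<1$, we obtain, almost everywhere,
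$$b_i'\ge F_i(a_i,v)\ \text{ if }a_i>\underline s_i,\qquad b_i'\le F_i(a_i,v)\ \text{ if }a_i<\bar s_i.\tag{13}$$

*Step 2: integrability.* For bounded Lipschitz functions $e$ and $\tilde e$, and any $z\in\mathbb R$, a change of variables gives
$$\int_U^T\big[e(v)\tilde e'(v+z)+\tilde e(v)e'(v-z)\big]dv=\big[e(v)\tilde e(v+z)\big]_U^T+r,\tag{14}$$
where $|r|\le2|z|\,\|\tilde e\|_\infty\|e'\|_\infty$.

Let $e_i=a_i-\beta_i(+\infty)$. For large $v$, (13) and (A2) give $e_ib_i'\ge c'|e_i|$. Sum over the players, integrate over $[U,T]$, and apply (14) to each pair of players with $z=\varepsilon_j-\varepsilon_i$. Since $\varepsilon$ has a finite mean, $\sum_i\int_U^T|e_i|$ is bounded in $T$. The left tail is symmetric. So each $a_i-\beta_i$ is integrable.

*Step 3: uniqueness.* Let $a$ and $\tilde a$ be damped BBE, and put $d_i=a_i-\tilde a_i$. Each $d_i$ is integrable and Lipschitz, so it vanishes at infinity. Therefore
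$$\sum_i\int d_i\,(b_i'-\tilde b_i')\,dv=\sum_{i<j}\mathbb E\int\frac{d}{dv}\big[d_i(v)\,d_j(v+\varepsilon_j-\varepsilon_i)\big]dv=0.$$
Almost everywhere on $\{d_i>0\}$, (13) and (A1) give
$$b_i'\ge F_i(a_i,v)>F_i(\tilde a_i,v)\ge\tilde b_i'.$$
The reverse holds on $\{d_i<0\}$. Each integrand on the left is thus strictly positive almost everywhere on $\{d_i\neq0\}$, so $d_i\equiv0$.

This proves uniqueness in parts 1 and 2. In a regular two-player game with $\varepsilon\equiv0$, the profile $\psi^*$ is damped by Lemma 2, and it is a damped BBE by Theorem 1.

*Step 4: existence in part 3.* Choose $k_i>\operatorname{ess\,sup}\beta_i'\ge0$ with $\sum_ik_i<1$, and choose $L$ larger than the Lipschitz constant of every $\beta_i$. Let $\Gamma_i(v,q)$ be the investment that satisfies (13) when $b_i'=q$.

For small $|q|$, (A2) gives $\Gamma_i(v,q)=\beta_i(v)$ outside a fixed interval $[-U,U]$. By (A1) and the implicit function theorem, $\Gamma_i$ is Lipschitz for such $q$. Shrinking the range of $q$ if necessary, its slopes in $v$ lie in a compact subset of $(-L,k_i)$.

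Let $\mathcal A$ be the set of profiles in which each $a_i$ has slopes in $[-L,k_i]$ and equals $\beta_i$ outside $[-U,U]$. It is convex and compact in the uniform norm, and its members are damped.

Each $b_i$ is a sum of convolutions of bounded functions with a $C^2$ density of scale $\sigma$. So $|b_i'|\le C/\sigma$ and $|b_i''|\le C/\sigma^2$, uniformly on $\mathcal A$. For large $\sigma$, the map $a\mapsto(\Gamma_i(\cdot,b_i'(\cdot)))_i$ is therefore a continuous map of $\mathcal A$ into itself. By Schauder's theorem it has a fixed point, and this fixed point satisfies (13).

Under the diffuse prior, player $i$'s gain from an admissible change to $\tilde a_i$ is
$$\int\Big[Q_i(\tilde a_i,v)(1-\tilde a_i'-b_i')-Q_i(a_i,v)(1-a_i'-b_i')\Big]dv.$$
This is also his gain, integrated over states, against a single opponent with schedule $b_i$ and no idiosyncratic shock.

The proof of Lemma 3 applies to that opponent. It uses only (13) and the fact that $v-b_i(v)$ and $v-a_i(v)-b_i(v)$ are increasing bi-Lipschitz bijections. The gain is therefore nonpositive in every state, and the fixed point is a damped BBE. ∎
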